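# Calibrating All Confidence Levels Online from One or Two Coverage Audits

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online conformal predictor that serves users with different risk tolerances must issue nested sets, with long-term coverage and small quantile regret at every confidence level. Existing multi-level schemes observe the true score in each round. This work determines what is achievable when the scheme can only *audit* a few sets, learning for each one whether it contained the label, and when the answers arrive intermittently. Let $n$ be the expected number of rounds with feedback. With one audit per round, the minimax value of the larger of the coverage error and the average regret is $\Theta((\ln n/n)^{2/5})$. With two audits it is $n^{-1/2}$ up to logarithmic factors, as it is when the scores themselves are revealed. Both rates improve on the $n^{-1/3}$ obtained by replicating single-level methods, and both are attained on adversarial sequences by an order-preserving mirror descent scheme.

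## I. Introduction

A deployed predictor often serves several users, each of whom needs a prediction set at a different confidence level. Feedback on these sets can be much coarser than a label. A seller learns only whether a valuation exceeded the posted price, and a tolerance test reports only whether an error exceeded a limit. In such cases, a few binary answers per round must calibrate a continuum of sets.

*Online conformal prediction* (OCP) provides long-term coverage on arbitrary sequences [1]. At a single level, it has been extended to intermittent feedback [2], [3], semi-bandit feedback [4], and label queries [5]. In particular, the *intermittent mirror OCP* (IM-OCP) scheme of Wang, Zecchin, and Simeone [3] feeds importance-weighted coverage indicators to mirror descent. Because its iterates are bounded, the coverage errors telescope in the dual space, so one update controls both coverage and regret.

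A separate line of work treats many levels under full feedback. The Bayesian scheme of [6] issues nested sets with small regret at every level, but has no adversarial coverage guarantee. The multi-level quantile tracker [7] combines nesting and coverage with a bound on the regret summed over levels. The reduction in [8] generalizes it and lowers the dependence of the coverage error on the number $d$ of levels to $\sqrt{\log d}$. Other nested updates are studied in [9].

To our knowledge, it was not known whether nesting, coverage, and regret at each level can be obtained together from a bounded number of coverage indicators per round, or at what rate. We answer both questions (see Table I).

- *All-level mirror OCP (AM-OCP):* We extend the mechanism of [3] by applying one importance-weighted estimate of the entire coverage function to all levels. The update preserves the order of the thresholds, so no projection is needed.
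- *The exact rate for one audit:* AM-OCP attains $(\ln n/n)^{2/5}$, and we prove a matching lower bound, including the logarithm. We also determine the optimal coverage error for every regret budget $n^{-\beta}$ with $0<\beta<2/5$.
- *Two audits suffice:* A second audit improves the rate to $\ln^2 n/\sqrt n$. Revealing the score cannot improve it beyond $1/\sqrt n$.

**Table I. Guarantees across levels on arbitrary sequences**

| Method | Feedback | Nested | Coverage | Regret | Rate from audits |
|---|---|---|---|---|---|
| [6] | score | yes | no | each level | – |
| [7], [8] | score | yes | yes | summed over levels | – |
| Copies of [2], [3] | 1 or 2 audits | no | in expectation | each level | $n^{-1/3}$ |
| AM-OCP | 1 audit | yes | yes | each level | $(\ln n/n)^{2/5}$, optimal |
| AM-OCP | 2 audits | yes | yes | each level | $\ln^2 n/\sqrt n$, optimal exponent |

## II. Background

### A. All-Level Calibration with Audit Feedback

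Given a score function $s(X,Y)\in(0,1]$, a threshold $q\in[0,1]$ defines the set $\mathcal C(X,q)=\{y:s(X,y)\le q\}$. This set covers $Y_t$ exactly when the true score $s_t=s(X_t,Y_t)$ is at most $q$. We index sets by their target coverage $\tau=1-\alpha$. Round $t=1,\dots,T$ proceeds as follows.

1. The environment fixes $(X_t,Y_t)$, possibly as a function of all earlier rounds, and reveals $X_t$.
2. The scheme, which may randomize, issues a non-decreasing function $q_t:[0,1]\to[0,1]$. The sets $\mathcal C(X_t,q_t(\tau))$ are therefore nested. It also selects at most $b$ *audit thresholds* in $[0,1]$.
3. An independent variable $\mathrm{obs}_t\sim\mathrm{Bernoulli}(p)$ is revealed. If $\mathrm{obs}_t=1$, the scheme receives $\mathbb 1\{s_t\le x\}$ for each audit threshold $x$.

As in the threshold-query model [10], [11], audit thresholds are chosen freely and need not be among the issued ones. We write $b=\infty$ when $s_t$ itself is received in step 3. The parameters $T$ and $p$ are known, and $n=pT$.

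With the quantile loss $\ell_\tau(q,s)=(\mathbb 1\{s\le q\}-\tau)(q-s)$, define

$$\mathrm{MisCov}=\sup_{\tau\in[0,1]}\Big|\frac1T\sum_{t=1}^T\mathbb 1\{s_t\le q_t(\tau)\}-\tau\Big|,$$

$$\mathrm{Reg}=\sup_{\tau,u\in[0,1]}\frac1T\sum_{t=1}^T\big[\ell_\tau(q_t(\tau),s_t)-\ell_\tau(u,s_t)\big].$$

Both quantities refer to the realized run. Coverage alone needs no feedback, since one can randomize between the empty set and the full set. The object of interest is thus the joint minimax error

$$\mathcal E_b(T,p)=\inf_{\text{schemes}}\ \sup_{\text{environments}}\ \mathbb E\max\{\mathrm{MisCov},\mathrm{Reg}\}.$$

### B. Intermittent Mirror Online Conformal Prediction

Let $F_P$ be the distribution function of a prior on the scores with bounded density, and let $\sigma>0$. Up to scaling and an additive constant, the mirror map of [3] is $\mathcal M(r)=r+F_P(r)/\sigma$. For some $L\ge1$, it satisfies

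$$r'-r\le \mathcal M(r')-\mathcal M(r)\le L(r'-r),\qquad 0\le r\le r'\le1. \tag{1}$$

Without a prior, one takes $\mathcal M(r)=r$ and $L=1$. For a single level $\tau$, IM-OCP updates

$$\mathcal M(r_{t+1})=\mathcal M(r_t)-\eta\,(\mathbb 1\{s_t\le r_t\}-\tau)\,\mathrm{obs}_t/p .$$

One can run $K$ copies on a grid of levels and audit a random copy in each round. Each copy then has feedback probability $p/K$, and the bounds of [3] give an error of order $\sqrt{K/n}+1/K$. The best $K$ yields $n^{-1/3}$. Auditing two copies changes only the constant, and the thresholds of different copies may cross.

### C. Threshold Queries and Randomized Rounding

Estimating the empirical distribution function of a sequence to accuracy $\varepsilon$, from one threshold query per element, takes $\Theta(\varepsilon^{-3}\log N)$ rounds on a support of size $N\ge1/\varepsilon$ [11]. Our results show that calibration at all levels is cheaper, taking $\Theta(\varepsilon^{-5/2}\log(1/\varepsilon))$ rounds.

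Besides [3], we use two known devices. The first is mean-preserving randomized rounding of forecasts [12]. Its second-order error on cells of small width and small probability is also exploited in [13]. The second is the decomposition of a threshold function into dyadic pieces, familiar from private range queries [14].

## III. All-Level Mirror Online Conformal Prediction (AM-OCP)

### A. Algorithm Development

AM-OCP keeps a hidden threshold $r_t(\tau)\in[0,1]$ for each level in the grid $\mathcal G=\{1/m,2/m,\dots,1\}$.

*1) Rounding to Knots:* In each round, the hidden thresholds determine a finite set of *knots* containing $0$ and $1$. Consecutive knots $x<x'$ delimit a *cell* $(x,x']$. For any interval $J=(x,x']$, write $J^\circ=(x,x')$ and $|J|=x'-x$, and define

$$\phi_J(r)=\min\Big\{1,\max\Big\{0,\frac{r-x}{x'-x}\Big\}\Big\},\qquad \Delta_t(J)=\frac{\#\{\tau\in\mathcal G:r_t(\tau)\in J^\circ\}}{m}.$$

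The scheme draws a single $U_t$ uniformly from $(0,1)$. If $r_t(\tau)$ lies in the closure of the cell $J=(x,x']$, it issues

$$q_t(\tau)=\begin{cases}x' & \text{if } U_t<\phi_J(r_t(\tau)),\\ x&\text{otherwise.}\end{cases} \tag{2}$$

A level outside $\mathcal G$ uses the next larger grid level.

Let $I_t$ be the cell containing $s_t$, and put $f_t=\phi_{I_t}$. Let $\mathbb E_t$ denote expectation given the earlier rounds and $(X_t,Y_t)$. The rounding (2) is non-decreasing in $r_t(\tau)$, and for $\tau\in\mathcal G$,

$$\mathbb E_t\,q_t(\tau)=r_t(\tau),\qquad \mathbb E_t\,\mathbb 1\{s_t\le q_t(\tau)\}=f_t(r_t(\tau)). \tag{3}$$

*2) Shared Mirror Update:* The audits yield an estimate $\hat f_t$ of the function $f_t$, and every level is updated as

$$\mathcal M(r_{t+1}(\tau))=\mathcal M(r_t(\tau))-\eta\big(\hat f_t(r_t(\tau))-\tau\big), \tag{4}$$

where $0<\eta\le1/2$. We call the estimate *admissible* if

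$$\mathbb E_t\hat f_t=f_t,\qquad \hat f_t(0)=0,\qquad \hat f_t(1)=1,\qquad \eta\hat f_t\text{ is 1-Lipschitz}. \tag{5}$$

*3) Estimate from One Audit:* Fix an integer $K\ge2$, let $m$ be a multiple of $K$, and set $\eta=p/(3mK)$. The knots are the multiples of $1/K$, together with

$$\lfloor m\,r_t(k/K)\rfloor/m\quad\text{and}\quad\lceil m\,r_t(k/K)\rceil/m,\qquad k=1,\dots,K-1.$$

The number $N_t$ of knots in $(0,1)$ satisfies $1\le N_t\le3(K-1)$. For a knot $x$, let $h_x$ equal $1$ at $x$ and $0$ at the other knots, and interpolate linearly in between. The scheme audits a uniformly random knot $x_t\in(0,1)$ and sets

$$\hat f_t=h_1+\frac{\mathrm{obs}_t\,N_t}{p}\,\mathbb 1\{s_t\le x_t\}\,h_{x_t}. \tag{6}$$

*4) Estimate from Two Audits:* Let $m=2^D$ with $D\ge1$, and set $\eta=p/(16D^2m)$. Call a dyadic interval $J\subseteq(0,1]$ *heavy* if $|J|\,\Delta_t(J)>1/m$. The parent of a heavy interval is heavy, and heavy intervals have one of the $D$ lengths $1,1/2,\dots,2/m$. The cells are obtained from $(0,1]$ by bisecting until no piece is heavy.

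The scheme samples a pair $(J,H)$, where $J$ is heavy and $H$ is one of its halves, with probability $\Delta_t(J)/(2D)$. These probabilities sum to at most one, because the values $\Delta_t(J)$ for intervals of a given length sum to at most one. Auditing the two endpoints of $H$ reveals $\mathbb 1\{s_t\in H\}$, and the estimate is

$$\hat f_t(r)=r+\frac{\mathrm{obs}_t}{p}\,\frac{2D}{\Delta_t(J)}\,\mathbb 1\{s_t\in H\}\big(\phi_H(r)-\phi_J(r)\big). \tag{7}$$

If no pair is sampled, $\hat f_t(r)=r$.

*5) Summary:* Algorithm 1 collects these steps. Its state consists of the $m$ hidden thresholds.

> **Algorithm 1: AM-OCP**
>
> Choose any non-decreasing $r_1:\mathcal G\to[0,1]$, such as the prior quantiles. For $t=1,\dots,T$:
> 1. Compute the knots from $r_t$.
> 2. Issue the sets $\mathcal C(X_t,q_t(\tau))$ using (2).
> 3. Sample the audits and form $\hat f_t$ using (6) or (7).
> 4. Update all hidden thresholds using (4), whether or not feedback arrived.

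### B. Theoretical Guarantees

All proofs are in the Appendix. The first lemma plays the role of the boundedness lemma of [3], and it also gives nesting.

**Lemma 1.** *With admissible estimates, (4) is well defined and $r_t$ is a non-decreasing map from $\mathcal G$ to $[0,1]$ for every $t$. Hence the issued sets are always nested.*

Fix $\delta\in(0,1)$ and let $\Lambda=L+\ln(7m/\delta)$. Let $v_t(\tau)$ be the variance of $\hat f_t(r_t(\tau))$ under $\mathbb E_t$. With maxima taken over $\tau\in\mathcal G$, define the random quantities

$$V=\max_\tau\sum_t v_t(\tau),\qquad A=\max_\tau\sum_t|I_t|\,\mathbb 1\{r_t(\tau)\in I_t^\circ\},$$

$$\Gamma=\max_\tau\Big|\sum_t\big(f_t(r_t(\tau))-\tau\big)\Big|,\qquad W=\eta(T+V)+\frac\Lambda\eta .$$

Here $V$ measures the estimation noise, $A$ the cost of rounding, and $\Gamma$ the cumulative error of the conditional coverage probabilities.

**Lemma 2.** *With admissible estimates, with probability at least $1-\delta$,*

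$$\Gamma\le2W,\qquad \mathrm{MisCov}\le\frac{3W}T+\frac1m,\qquad \mathrm{Reg}\le\frac{5W+A}T+\frac1m .$$

An adversary could inflate $A$, and the variance of (7), by repeatedly placing the score next to one hidden threshold. The next lemma shows that coverage at the neighboring levels limits how often this can happen. Let $d_t(\tau)$ be the minimum of $\Delta_t(J)$ over intervals $J=(x,x']$ with $J\supseteq I_t$ and $r_t(\tau)\in J^\circ$, where $J\subseteq(0,1]$. Set $d_t(\tau)=\infty$ if there is no such interval.

**Lemma 3.** *With admissible estimates, on every run, for every $\tau\in\mathcal G$ and every positive multiple $d$ of $1/m$,*

$$\#\{t:d_t(\tau)\le d\}\le2dT+2\Gamma .$$

These lemmas give the two upper bounds.

**Theorem 1.** *In any environment, AM-OCP with one audit issues nested sets and, with probability at least $1-\delta$, satisfies*

$$\mathrm{MisCov}\le\frac7m+\frac{9mK\Lambda}n,\qquad \mathrm{Reg}\le\frac{16}m+\frac{21mK\Lambda}n+\frac2{K^2}.$$

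Compared with Sec. II-B, the discretization cost drops from $1/K$ to $1/K^2$. Rounding moves a threshold by at most $1/K$, and it increases the expected loss only when the score falls in the same cell. Apart from very short cells, this happens in a fraction of about $1/K$ of the rounds.

**Theorem 2.** *In any environment, AM-OCP with two audits issues nested sets and, with probability at least $1-\delta$, satisfies*

$$\max\{\mathrm{MisCov},\mathrm{Reg}\}\le\frac{30D}m+\frac{672D^2m\Lambda}n .$$

The second audit helps because the large weight $1/\Delta_t(J)$ in (7) is incurred only when the score falls in $J$. By Lemma 3, such rounds are correspondingly rare.

## IV. Lower Bounds and Minimax Rates

The following bounds hold for sequences fixed in advance, and they do not use nesting.

**Theorem 3.** *There are universal constants $c,\rho_0>0$ with the following property. Suppose that*

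$$n^{-1/2}\le\rho\le\rho_0,\qquad \kappa\le c\,\sqrt{\frac{\ln(1/\rho)}{n\sqrt\rho}} .$$

*Then for every scheme with one audit there is a score sequence on which $\Pr\{\mathrm{Reg}\le\rho\text{ and }\mathrm{MisCov}\le\kappa\}\le1/2$.*

The proof perturbs the uniform distribution at about $\rho^{-1/2}$ places. Small regret keeps a threshold near each place, and accurate coverage then requires learning the sign of every perturbation. One audit carries information about only one sign.

**Theorem 4.** *For $n\ge1$, we have $\mathcal E_\infty(T,p)\ge1/(128\sqrt n)$.*

Theorem 4 is the usual two-point bound of label-efficient prediction [15], included for completeness.

**Corollary 1.** *For all sufficiently large $n=pT$, with universal implied constants,*

$$\mathcal E_1(T,p)=\Theta\Big(\Big(\frac{\ln n}n\Big)^{2/5}\Big),\qquad \Omega\Big(\frac1{\sqrt n}\Big)\le\mathcal E_b(T,p)\le O\Big(\frac{\ln^2n}{\sqrt n}\Big)\quad(2\le b\le\infty).$$

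**Corollary 2.** *Fix $\beta\in(0,2/5)$. The least $\kappa$ for which a scheme with one audit can guarantee $\mathrm{Reg}\le n^{-\beta}$ and $\mathrm{MisCov}\le\kappa$, with probability at least $3/4$ in every environment, is $\Theta_\beta(n^{\beta/4-1/2}\sqrt{\ln n})$.*

## V. Conclusion

Calibration at all confidence levels has two feedback regimes. The optimal exponent is $2/5$ with one audit per round and $1/2$ with two or more. Both are attained by a shared importance-weighted mirror update, which can incorporate a prior as in [3]. Two finer questions are not resolved here: the logarithmic factor for two audits, and the one-audit trade-off when the regret must be smaller than the coverage error.

## Appendix

### A. Proof of Lemma 1

By (1) and (5), the function $\Phi_t=\mathcal M-\eta\hat f_t$ is non-decreasing on $[0,1]$, with $\Phi_t(0)=\mathcal M(0)$ and $\Phi_t(1)=\mathcal M(1)-\eta$. Suppose the claim holds for $r_t$. The right side of (4) equals $\Phi_t(r_t(\tau))+\eta\tau$. It is non-decreasing in $\tau$ and lies in $[\mathcal M(0),\mathcal M(1)]$. Since $\mathcal M$ is continuous and strictly increasing, the claim holds for $r_{t+1}$. Nesting follows because (2) is monotone. ∎

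### B. Proof of Lemma 2

Fix $\tau\in\mathcal G$ and omit it from the notation. Put

$$g_t=f_t(r_t)-\tau,\qquad \xi_t=\hat f_t(r_t)-f_t(r_t).$$

Every $r\in[0,1]$ is within $1/2$ of an endpoint. By (5), $\hat f_t(r)$ is thus within $1/(2\eta)$ of $0$ or of $1$. Hence $|\xi_t|\le1+1/(2\eta)\le1/\eta$.

*Concentration.* Let $Z_t\le1/\eta$ be martingale differences. Since $e^z\le1+z+z^2$ for $z\le1$, the variable $\exp(\eta\sum_tZ_t-\eta^2\sum_t\mathbb E_tZ_t^2)$ has mean at most one. Markov's inequality gives the standard Freedman-type bound

$$\sum_tZ_t\le\eta\sum_t\mathbb E_tZ_t^2+\frac{\ln(7m/\delta)}\eta$$

with probability at least $1-\delta/(7m)$. Apply it to the seven sequences

$$\pm\xi_t,\quad -\xi_tr_t,\quad \eta(\xi_t^2-v_t),\quad \pm\big(\mathbb 1\{s_t\le q_t\}-f_t(r_t)\big),\quad \ell_\tau(q_t,s_t)-\mathbb E_t\ell_\tau(q_t,s_t).$$

All seven are at most $1/\eta$. The first four have conditional second moment at most $v_t$, where the fourth uses $\eta^2\xi_t^4\le\xi_t^2$. The last three have conditional second moment at most $1$. Thus, with probability at least $1-\delta$, all seven sums are at most $W$ at all $m$ levels. We work on this event.

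*Coverage.* As in [3], the update telescopes:

$$\Big|\sum_t(g_t+\xi_t)\Big|=\frac{|\mathcal M(r_1)-\mathcal M(r_{T+1})|}\eta\le\frac L\eta\le W.$$

Therefore $\Gamma\le2W$ and $|\sum_t(\mathbb 1\{s_t\le q_t\}-\tau)|\le3W$.

*Regret.* Fix $u\in[0,1]$. Let $\mathcal B(u,r)=\int_r^u(\mathcal M(z)-\mathcal M(r))\,dz$ be the Bregman divergence. By (1), it lies between $(u-r)^2/2$ and $L(u-r)^2/2$. The update (4) gives

$$\eta(g_t+\xi_t)(r_{t+1}-u)=\mathcal B(u,r_t)-\mathcal B(u,r_{t+1})-\mathcal B(r_{t+1},r_t).$$

Moreover, $\eta(g_t+\xi_t)(r_t-r_{t+1})-\mathcal B(r_{t+1},r_t)\le\eta^2(g_t+\xi_t)^2/2\le\eta^2(1+\xi_t^2)$. Adding these relations and summing over $t$,

$$\sum_t(g_t+\xi_t)(r_t-u)\le\frac L{2\eta}+\eta T+\eta\sum_t\xi_t^2\le\frac L{2\eta}+\eta T+\eta V+W\le2W.$$

Since $-\sum_t\xi_tr_t\le W$ and $u\sum_t\xi_t\le W$, we obtain $\sum_tg_t(r_t-u)\le4W$.

By convexity of the loss and (3),

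$$\mathbb E_t\ell_\tau(q_t,s_t)-\ell_\tau(u,s_t)\le\mathbb E_t\big[(\mathbb 1\{s_t\le q_t\}-\tau)(q_t-u)\big]=g_t(r_t-u)+\mathbb E_t\big[\mathbb 1\{s_t\le q_t\}(q_t-r_t)\big].$$

If $r_t\notin I_t^\circ$, the indicator does not depend on $U_t$, and the last term vanishes. Otherwise that term is at most $|I_t|$. Adding the seventh martingale, the cumulative regret is at most $5W+A$, simultaneously for all $u$.

*Levels outside the grid.* For fixed issued thresholds, changing $\tau$ by at most $1/m$ changes the coverage error by at most $1/m$. It changes $\ell_\tau(q,s)-\ell_\tau(u,s)$ by at most $|q-u|/m\le1/m$. ∎

### C. Proof of Lemma 3

For multiples $a$ of $1/m$, let $c_t(a)=f_t(r_t(a))$ if $a\in\mathcal G$, let $c_t(a)=0$ if $a\le0$, and let $c_t(a)=1$ if $a>1$. By Lemma 1, $c_t$ is non-decreasing. The definition of $\Gamma$ gives

$$\sum_tc_t(\tau+d)\le(\tau+d)T+\Gamma,\qquad \sum_tc_t(\tau-d)\ge(\tau-d)T-\Gamma,$$

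and these inequalities are immediate when the argument is outside $\mathcal G$.

Suppose that $d_t(\tau)\le d$, with the minimum attained by $J=(x,x']$. At most $md$ levels have hidden thresholds in $J^\circ$. These levels are consecutive and include $\tau$, so they include neither $\tau+d$ nor $\tau-d$. Hence $r_t(\tau+d)\ge x'$ and $r_t(\tau-d)\le x$ whenever these are defined. Since $I_t\subseteq J$, we get $c_t(\tau+d)-c_t(\tau-d)=1$. This difference is non-negative in all other rounds, so summing over $t$ proves the claim. ∎

### D. Proof of Theorem 1

We have $f_t=\sum_x\mathbb 1\{s_t\le x\}h_x$, where the sum is over all knots. As $0<s_t\le1$, the estimate (6) is unbiased. It also has the required endpoint values. All knots are multiples of $1/m$, so its Lipschitz constant is at most $m(1+N_t/p)\le3mK/p=1/\eta$. It is therefore admissible.

Since $\sum_xh_x^2\le1$, we have $v_t(\tau)\le N_t/p\le3K/p$. Consequently,

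$$\frac WT\le\frac2m+\frac{3mK\Lambda}n. \tag{8}$$

Every cell has length at most $1/K$. By the choice of knots, a cell longer than $1/m$ has none of the points $r_t(k/K)$, $1\le k<K$, in its interior. The levels whose hidden thresholds lie in its interior are consecutive and avoid these $k/K$, so there are at most $m/K$ of them. Thus $|I_t|>1/m$ and $r_t(\tau)\in I_t^\circ$ imply $d_t(\tau)\le1/K$.

On the event of Lemma 2, Lemma 3 now gives

$$A\le\frac Tm+\frac1K\Big(\frac{2T}K+2\Gamma\Big)\le\frac Tm+\frac{2T}{K^2}+2W.$$

Substituting this bound and (8) into Lemma 2 completes the proof. ∎

### E. Proof of Theorem 2

*Admissibility.* The heavy intervals containing $s_t$ are exactly the strict dyadic ancestors of $I_t$. Telescoping along this chain from $\phi_{(0,1]}(r)=r$ gives

$$f_t(r)=r+\sum_{J\text{ heavy}}\ \sum_{H\text{ half of }J}\mathbb 1\{s_t\in H\}\big(\phi_H(r)-\phi_J(r)\big).$$

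Hence (7) is unbiased. The function $\phi_H-\phi_J$ vanishes outside $J^\circ$, has absolute value at most $1/2$, and has Lipschitz constant $1/|J|$. The endpoint conditions follow. Since $J$ is heavy, the Lipschitz constant of $\hat f_t$ is at most

$$1+\frac{2D}{p\,\Delta_t(J)|J|}\le1+\frac{2Dm}p\le\frac1\eta .$$

*Variance and rounding cost.* Bounding the variance by the second moment of the random term in (7),

$$v_t(\tau)\le\sum_{J\text{ heavy}}\frac{D\,\mathbb 1\{s_t\in J,\ r_t(\tau)\in J^\circ\}}{2p\,\Delta_t(J)}\le\frac{D^2}{2p\,d_t(\tau)} .$$

The last step holds because at most $D$ heavy intervals contain $s_t$, and each of them contains $I_t$. The cell $I_t$ is not heavy, so $r_t(\tau)\in I_t^\circ$ implies

$$|I_t|\le\frac1{m\,\Delta_t(I_t)}\le\frac1{m\,d_t(\tau)} .$$

Finite values of $d_t(\tau)$ lie in $[1/m,1]$. Grouping them dyadically and applying Lemma 3,

$$\sum_t\frac1{d_t(\tau)}\le\sum_{i=0}^D\frac{2m}{2^i}\Big(\frac{2^{i+1}T}m+2\Gamma\Big)\le8(DT+m\Gamma).$$

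On every run, therefore,

$$V\le\frac{4D^2}p(DT+m\Gamma),\qquad A\le\frac{8DT}m+8\Gamma .$$

*Combining the bounds.* On the event of Lemma 2 we have $\Gamma\le2W$. With $\eta=p/(16D^2m)$, this gives

$$W\le\frac T{16m}+\frac{DT}{4m}+\frac W2+\frac{16D^2m\Lambda}p .$$

Since $W$ is finite, $W/T\le D/m+32D^2m\Lambda/n$. By Lemma 2 and the bound on $A$, both errors are at most $21W/T+9D/m$, which proves the claim. ∎

### F. Proof of Theorem 3

Take a constant input and let the score equal the label. Set

$$K=\Big\lfloor\frac1{128\sqrt\rho}\Big\rfloor,\qquad w=\frac1{8K},\qquad \gamma^2=\frac{K\ln K}{200\,n}.$$

Taking $\rho_0$ small makes $K$ as large as needed, and taking $c$ small ensures $\kappa\le\gamma/8$. From $T\ge n\ge\rho^{-2}\ge(128K)^4$ we get $\gamma\le w/2$ and $\rho T\ge K^2$.

*Step 1: The distributions.* For $j=1,\dots,K$, let $\tau_j=1/4+(4j-2)w$. Let $\psi_j(r)$ equal $1$ for $|r-\tau_j|\le w$, equal $0$ for $|r-\tau_j|\ge2w$, and be linear in between. The sets $\{\psi_j>0\}$ are disjoint and lie in $[1/4,3/4]$.

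Draw $\theta$ uniformly from $\{-1,1\}^K$. Given $\theta$, draw the scores independently with distribution function

$$F_\theta(r)=r+\gamma\sum_{j=1}^K\theta_j\psi_j(r),\qquad r\in[0,1].$$

Its density lies in $[1/2,3/2]$, and its $\tau_j$-quantile is $u_j=\tau_j-\gamma\theta_j$. It maps $[1/4,3/4]$ onto itself. Let $\mathcal S$ be the event that $\mathrm{Reg}\le\rho$ and $\mathrm{MisCov}\le\kappa$.

*Step 2: Small regret localizes the thresholds.* Fix $\theta$ and $j$. Write $q_t=q_t(\tau_j)$, $e_t=q_t-u_j$, and $Z_t=\ell_{\tau_j}(q_t,s_t)-\ell_{\tau_j}(u_j,s_t)$. Given the past and $q_t$, the variable $Z_t$ ranges over an interval of length $|e_t|$ and has mean

$$\int_{u_j}^{q_t}(F_\theta(r)-\tau_j)\,dr\ge e_t^2/4 .$$

By Hoeffding's lemma, $\exp(\sum_t(e_t^2/8-Z_t))$ has mean at most one. Outside an event of probability $e^{-\rho T}\le e^{-K^2}$, we thus have $\sum_te_t^2\le8(\sum_tZ_t+\rho T)$. On $\mathcal S$, the right side is at most $16\rho T$.

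If $|q_t-\tau_j|>w$, then $|e_t|>w/2$. The number of such rounds is therefore at most $64\rho T/w^2=4096K^2\rho T\le T/4$.

*Step 3: Coverage reveals every sign.* The quantity $\theta_j(F_\theta(q_t)-q_t)$ equals $\gamma$ when $|q_t-\tau_j|\le w$, and it is always at least $-\gamma$. By Step 2, its time average is at least $\gamma/2$.

By the Azuma–Hoeffding inequality, the time averages of $F_\theta(q_t)$ and $\mathbb 1\{s_t\le q_t\}$ differ by at most $\gamma/8$, except with probability $2e^{-T\gamma^2/32}\le2e^{-K\ln K/6400}$. On $\mathcal S$, the average of $F_\theta(q_t)$ is then within $\gamma/4$ of $\tau_j$. Hence

$$\theta_j\Big(\tau_j-\frac1T\sum_tq_t(\tau_j)\Big)\ge\frac\gamma4>0 .$$

Let $\hat\theta_j$ be the sign of the expression in parentheses. It is a function of the scheme's *transcript*, meaning its random seed and all feedback received. A union bound over $j$ gives

$$\Pr(\mathcal S)\le\Pr\{\hat\theta=\theta\}+Ke^{-K^2}+2Ke^{-K\ln K/6400}. \tag{9}$$

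*Step 4: One audit cannot recover every sign.* This step is in the spirit of lower bounds for noisy queries [16]. An answered audit at $x$ is a Bernoulli variable with mean $F_\theta(x)$, which depends on at most one coordinate of $\theta$. The likelihood of a transcript therefore factorizes over the coordinates, even though the audits are adaptive.

Let $\zeta_j$ be the log-likelihood ratio of the transcript between the true $\theta$ and the vector with coordinate $j$ flipped. By the factorization, $|\zeta_j|$ depends only on the transcript, and the largest posterior probability of any sign vector is

$$\Pi=\prod_{j=1}^K\big(1+e^{-|\zeta_j|}\big)^{-1}.$$

In particular, $\Pr\{\hat\theta=\theta\}\le\mathbb E\,\Pi$.

Bernoulli distributions satisfy $\mathrm{KL}(a\|a')\le(a-a')^2/(a'(1-a'))$. By the chain rule, an answered audit at $x$ contributes at most $(2\gamma)^2\cdot16/3<22\gamma^2$ to $\mathbb E\zeta_j$ if $\psi_j(x)>0$, and contributes zero otherwise. At most $n$ audits are answered in expectation, so

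$$\sum_j\mathbb E\zeta_j\le22\gamma^2n\le\frac{K\ln K}8 .$$

Also $\mathbb Ee^{-\zeta_j}=1$, and $|z|\le z+2e^{-z}$ for all real $z$. Thus $\bar\zeta=\frac1K\sum_j|\zeta_j|$ has mean at most $(\ln K)/8+2$. By Markov's inequality, $\bar\zeta\le(\ln K)/2+8$ with probability at least $3/4$. On that event, convexity of $z\mapsto\ln(1+e^{-z})$ gives

$$-\ln\Pi\ge K\ln\big(1+e^{-\bar\zeta}\big)\ge\tfrac12Ke^{-\bar\zeta}\ge\tfrac12e^{-8}\sqrt K .$$

Therefore $\Pr\{\hat\theta=\theta\}\le1/4+\exp(-e^{-8}\sqrt K/2)$. By (9), $\Pr(\mathcal S)\le1/2$ once $K$ exceeds a universal constant. The scores were drawn independently of the scheme, so the same bound holds for some fixed sequence. ∎

### G. Proof of Theorem 4

Let $\gamma=1/(8\sqrt n)$ and draw a uniform sign $\theta$. Given $\theta$, the scores are independent, equal to $1$ with probability $1/2+\theta\gamma$ and to $1/2$ otherwise. At level $1/2$, the expected loss is decreasing on $[0,1/2]$ and has slope $-\theta\gamma$ on $[1/2,1]$. A threshold on the wrong side of $3/4$ thus has excess expected loss at least $\gamma/4$.

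The divergence between the two transcript distributions is at most $32n\gamma^2=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. In every round, the threshold is therefore on the wrong side with probability at least $1/4$. Hence $\mathbb E\,\mathrm{Reg}\ge\gamma/16$. ∎

### H. Proofs of Corollaries 1 and 2

Take $L=1$ and $\delta=1/n$. Both errors are at most one, so the failure event adds at most $1/n$ to the expectation of their maximum. All choices below have $\Lambda=O(\ln n)$.

For Corollary 1, the upper bound on $\mathcal E_1$ is Theorem 1 with $K=\lceil(n/\ln n)^{1/5}\rceil$ and $m=K^2$. For the lower bound, set $\rho=\kappa=c'(\ln n/n)^{2/5}$, where $(c')^{5/2}\le c^2/3$. For large $n$, we have $n^{-1/2}\le\rho\le\rho_0$ and $\ln(1/\rho)\ge(\ln n)/3$. Theorem 3 then gives $\mathcal E_1\ge\rho/2$.

For $b\ge2$, note that $\mathcal E_\infty\le\mathcal E_b\le\mathcal E_2$. Apply Theorem 4, and apply Theorem 2 with $m$ a power of two within a factor of two of $\sqrt n/\ln n$.

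For Corollary 2, take $K=\lceil2n^{\beta/2}\rceil$, so that $2/K^2\le n^{-\beta}/2$. Let $m$ be the least multiple of $K$ exceeding $\sqrt{n/(K\ln n)}$, a quantity that is at least $K$ for large $n$. All other terms in Theorem 1 are then $O(n^{\beta/4-1/2}\sqrt{\ln n})$, which is $o(n^{-\beta})$ because $\beta<2/5$. The matching lower bound is Theorem 3 with $\rho=n^{-\beta}$. ∎
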